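# The VC Dimension of Predicate Rewrite Systems on Sets of Lists: Uncomputable in General, Computable for Bounded Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the VC dimension of a hypothesis language for the learner ALKEMY can be calculated from the predicate rewrite system that defines it. For individuals that are finite sets or multisets of lists, with Boolean connectives, list access and counting as transformations, the answer is no. Finiteness of the VC dimension is undecidable, although each statement "the dimension is at least $d$" is decidable. If the generated predicates have a bounded number of symbols at each list position, we give an algorithm that computes the dimension exactly, finite or not. The algorithm rests on a structure theorem for automata on pairs of words. That theorem also makes the star number of every word-automatic class computable.

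## 1 Introduction

Error bounds for Alkemic decision trees depend on the VC dimension of the node predicates, and these predicates are generated by a rewrite system. Ng [15] therefore asked for methods that calculate the VC dimension of essentially arbitrary rewrite systems, a question he traces to Lloyd [13, Exercise 6.6]. He bounded the dimensions of several finite systems by counting predicates and by constructing shattered collections of sets and multisets.

A recursive system generates infinitely many predicates, so counting gives no upper bound. Even the question whether the class is PAC learnable, that is, whether its VC dimension is finite, then needs new methods. We study this question for finite sets and multisets of lists and prove three results.

1. The general problem has no algorithmic solution. Finiteness of the VC dimension is undecidable for systems that use only transformations appearing in [15] and the tail of a list (Theorem 15).
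2. The VC dimension is computable for *bounded* systems, which may be recursive but place only boundedly many symbols at each list position. More generally, it is computable for fixed Boolean combinations of counting predicates over independently chosen word-automatic element predicates (Theorem 14). The size of individuals is unrestricted.
3. The largest size of a set disintegrated by a word-automatic class is computable, finite or not, and so is the star number of the class (Corollary 18). Disintegration is the notion behind Ng's lower bounds for sets.

Section 2 fixes the language. Section 3 develops the tools for deciding disintegration, and Section 4 proves the two theorems on rewrite systems. Illustrations follow in Section 5, a discussion in Section 6, and open problems and related work in Section 7.

## 2 Predicate Rewrite Systems

Lists are words over a finite alphabet $\Sigma$. A *bag* is a finite set or a finite multiset of lists. Our results hold under either reading. We write $\#_t f$ for the number of occurrences in the bag $t$ that satisfy $f$, and use *domCard* for this count in both cases.

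**Definition 1.** *Element predicates* are the terms built from *top*, *bottom* and the tests $head\circ(=a)$, for $a\in\Sigma$, using $\wedge_n$, $\neg$ and $p\mapsto tail\circ p$. The tests are false on the empty list, which is its own tail. *Bag predicates* are built from *top*, *bottom* and counting predicates using $\wedge_n$ and $\neg$. A *counting predicate* is
$$(domCard\ p)\circ\theta,$$
where $p$ is an element predicate and $\theta$ compares a number with a constant. Its value on $t$ is $\theta(\#_t p)$.

Thus $setExists_1\,p$ is the case $\theta=(>0)$. We use $\vee$ and $\to$ as abbreviations.

A *predicate rewrite system* $\rightarrowtail$ is a finite set of type-respecting rules $p\rightarrowtail q$, each of which allows a subterm $p$ to be replaced by $q$. The class $S_\rightarrowtail$ consists of the bag predicates reachable from *top*. It is effectively a regular tree language [3].

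**Definition 2.** The *level* of a symbol in a predicate is the number of occurrences of *tail* above it. A system is *$k$-bounded* if every predicate in $S_\rightarrowtail$ has at most $k$ symbols at each level.

*Example 3.* Take $top\rightarrowtail setExists_1\,top$ on bags, and $top\rightarrowtail\wedge_2\,(head\circ(=a))\,(tail\circ top)$ on lists for each $a$. This bounded system generates the predicates "some member has prefix $u$", for all $u\in\Sigma^*$. Adding $top\rightarrowtail\wedge_2\,top\,top$ makes it unbounded.

A relation on words is *automatic* if a finite automaton recognizes it when reading its arguments in parallel, the shorter ones padded with blanks. Automatic relations are effectively closed under first-order definitions, and first-order sentences about them are decidable [11]. Tuples of words are coded as single words by the same parallel reading.

**Definition 4.** A class $F=\{f_y:y\in Y\}$ of predicates on $X$ is *automatic* if $X$ and $Y$ are regular languages and the relation $f_y(x)=1$ is automatic. A *product class* consists of the bag predicates
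$$t\mapsto B\big(\theta_1(\#_tf_1),\dots,\theta_r(\#_tf_r)\big),\qquad f_1\in F_1,\ \dots,\ f_r\in F_r, \tag{1}$$
for a fixed Boolean function $B$, fixed comparisons $\theta_j$, and automatic classes $F_j$ on a common domain. An *automatic counting class* is a finite union of product classes on the same domain.

**Proposition 5.** *Given $k$ and a $k$-bounded system, one can present $S_\rightarrowtail$ as an automatic counting class.*

*Proof.* Take a deterministic bottom-up tree automaton for $S_\rightarrowtail$. The part of a predicate outside its element predicates has at most $k$ symbols. Fix this part, and fix states for its element predicates that lead to acceptance. This expresses $S_\rightarrowtail$ as a finite union of classes (1), where $F_j$ consists of the element predicates that reach a given state and have at most $k$ symbols per level.

Code such a predicate by the word whose successive letters are the forests formed by its levels. An automaton reading the code and a list from right to left can maintain the states and truth values of the at most $k$ roots of the current forest. Hence $F_j$ is automatic. □

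Throughout, $\kappa\ge1$ denotes a number such that all comparisons in use are constant on $[\kappa,\infty)$.

**Proposition 6.** *Given $d$ and either an arbitrary predicate rewrite system or an automatic counting class, one can decide whether the VC dimension is at least $d$.*

*Proof.* The counting predicates come from finitely many classes, say $r$ of them, given by the productions of a tree grammar or by the arguments in (1). The set of truth vectors that the whole class produces on $d$ bags is a computable monotone function of the sets of vectors produced by these $r$ classes.

Suppose $d$ bags are shattered. Choose one counting predicate for each of the $r$ classes and each vector it produces. In each bag keep $\kappa$ occurrences satisfying each chosen element predicate, or all of them if there are fewer. The resulting bags are still shattered and have size at most $\kappa r2^d$.

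For an automatic counting class, the existence of such bags is a first-order sentence. For a rewrite system, consider tuples of at most $d\kappa r2^d$ lists. Record which lists are equal or empty, and which truth vectors each element nonterminal of the grammar produces on the tuple. This record is computable, as a least fixed point, from the heads of the lists and the record of their tails. Starting with the tuple of empty lists, we can enumerate the finitely many possible records and test each for shattering. □

The difficulty in computing the dimension is therefore to recognize when it is infinite.

## 3 Tools for Deciding Disintegration

**Definition 7.** Let $dis_m(F)$ be the supremum of the numbers $n$ for which there are $f_1,\dots,f_n\in F$ and $m$-element sets $P_1,\dots,P_n$ such that $f_i$ is $1$ on $P_i$ and $0$ on $P_j$ for all $j\ne i$.

Thus $dis_1(F)$ is the supremum of the sizes of finite sets *disintegrated* by $F$ in the sense of [15, Definition 15].

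### 3.1 Switches and Sweeps

Let $h:(A\times A')^*\to M$ be a morphism onto a finite monoid. Words over $A$ are called *rows* and words over $A'$ *columns*. A row $x$ and a column $y$ of equal length have a *value* $[x,y]\in M$, obtained by applying $h$ to their parallel reading. Their value on a segment of positions is defined in the same way.

A family $(x_i,y_i)_{i\le n}$ of words of one length has *pattern* $\sigma=(\sigma_<,\sigma_=,\sigma_>)\in M^3$ if $[x_i,y_j]$ equals $\sigma_<$, $\sigma_=$ or $\sigma_>$ according as $i<j$, $i=j$ or $i>j$. Let $\mathcal C$ be the set of patterns of arbitrarily large families. By concatenation, $\mathcal C$ is a submonoid of $M^3$. It contains the *constants* $(s,s,s)$ and is closed under the *flip* that exchanges $\sigma_<$ and $\sigma_>$.

Similarly, let $\mathcal U$ be the set of pairs $(\sigma_0,\sigma_1)\in M^2$ for which every finite 0/1 matrix $E$ has a realization $[x_i,y_j]=\sigma_{E_{ij}}$.

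**Definition 8.** A *switch* consists of rows $a_-,a_0,a_+$ and columns $b_0,b_1$ of one length such that, for some idempotents $e$ and $f$,
$$[a_-,b_0]=[a_-,b_1]=e,\qquad [a_+,b_0]=[a_+,b_1]=f,\qquad e[a_0,b_0]f\ne e[a_0,b_1]f.$$
The same configuration with the roles of rows and columns exchanged is also a switch.

A switch gives a nonconstant pair in $\mathcal U$. For a matrix $E$ with $n$ rows, take
$$x_i=a_-^{\,i}\,a_0\,a_+^{\,n+1-i},\qquad y_j=b_0\,b_{E_{1j}}\cdots b_{E_{nj}}\,b_0 .$$

**Definition 9.** Let $a_u$ and $b_u$, for $u\in\{-,0,+\}$, be rows and columns of one length, and put $m_{uv}=[a_u,b_v]$. If $m_{--},m_{++},m_{+-},m_{-+}$ are idempotent, then
$$\big(m_{--}m_{0-}m_{+-}m_{+0}m_{++},\ \ m_{--}m_{00}m_{++},\ \ m_{--}m_{-0}m_{-+}m_{0+}m_{++}\big)$$
and its flip are called *sweeps*.

Every sweep belongs to $\mathcal C$. Take $x_i=a_-^{2i-1}a_0a_+^{2(n-i)+1}$, and define $y_i$ likewise.

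The tables $(m_{uv})$ arising from words form the submonoid of $M^9$ generated by the tables arising from letters. We can therefore list all sweeps and decide whether there is a switch.

### 3.2 The Structure Theorem

We use Green's relations. Write $s\le_{\mathcal R}s'$, $s\le_{\mathcal L}s'$ and $s\le_{\mathcal J}s'$ if $s$ lies in $s'M$, $Ms'$ and $Ms'M$ respectively. The associated equivalences are $\mathcal R$, $\mathcal L$ and $\mathcal J$. In a power of $M$ they hold coordinatewise. We need two standard facts about finite monoids [16].

- If $s\le_{\mathcal R}s'$ and $s\,\mathcal J\,s'$, then $s\,\mathcal R\,s'$. The same holds for $\mathcal L$.
- If $s$, $s'$ and $ss'$ lie in one $\mathcal J$-class, then each $p$ in that class satisfies $pwp=p$ for some $w$.

We also need the following case of the Nešetřil–Rödl theorem. Submatrices inherit the order of rows and columns.

**Theorem 10 ([14]).** *For every 0/1 matrix $E$ and all $k,q$ there is a 0/1 matrix $E'$ with the following property. Whenever the submatrices of $E'$ with at most $k$ rows and $k$ columns are $q$-coloured, there is a copy of $E$ in which the colour of such a submatrix depends only on its array of entries.*

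**Lemma 11.** *Suppose $h$ has no switch, $[x,y]=[x,y']=[x',y]=s$, and $[x',y']=d$. If $u,s,v$ and $usv$ are $\mathcal J$-equivalent, then $udv=usv$.*

*Proof.* Put $p=usv$. The element $us$ lies in the same $\mathcal J$-class, so $pwp=p$ for some $w$. Since $u\,\mathcal R\,p$ and $v\,\mathcal L\,p$, we have $pwu=u$ and $vwp=v$.

Surround the given rows and columns by fixed words of value $wu$ on the left and $v$ on the right. Three of the four values become the idempotent $e=wp$, and the fourth becomes $wudv$. Use the extension of $x$ for both $a_-$ and $a_+$. The absence of a switch gives $e\,wudv\,e=e$. Multiplying on the left by $p$ gives $udv=p$. □

**Theorem 12.** *Suppose $h$ has no switch. Then*

*(a) $\mathcal C$ is generated by the constants and the sweeps;*

*(b) every pair in $\mathcal U$ is constant.*

*Proof.* For (a), let $\mathcal D=\mathcal C$ and let $\mathcal G$ be the monoid generated by constants and sweeps. For (b), let $\mathcal D=\mathcal U$ and let $\mathcal G$ be the monoid of constant pairs. Suppose $\mathcal D\ne\mathcal G$, and let $\sigma$ be $\mathcal J$-maximal in $\mathcal D\setminus\mathcal G$. Green's relations are taken in $M^3$ or $M^2$. Stages 1 and 2 show that
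$$\sigma=\gamma\omega\quad\text{for some }\gamma\in\mathcal G\text{ and }\omega\in\mathcal D\text{ with }\gamma\,\mathcal R\,\sigma. \tag{2}$$
Stage 3 derives a contradiction.

Two remarks apply to both of the first stages.

- If $\alpha\in\mathcal D$ and $\sigma<_{\mathcal R}\alpha$ strictly, then $\sigma<_{\mathcal J}\alpha$ strictly, so $\alpha\in\mathcal G$.
- The subfamilies and submatrices we extract can be made arbitrarily large, while their patterns range over a finite set. We may therefore assume that the same patterns occur for all sizes, and so belong to $\mathcal D$.

**Stage 1: proof of (2) for triples.** Take a large family with pattern $\sigma$ and word length $L$. For $i\ne j$ consider the four pairs formed from $x_i,x_j$ and $y_i,y_j$. Let $p(i,j)$ be the least $p$ such that, for each of these pairs, the value on $(0,p]$ is $\mathcal R$-equivalent to the value on $(0,L]$. This equivalence then holds on every longer prefix. By Ramsey's theorem, assume that the comparison of $p(i,j)$ with $p(k,l)$ has the same outcome for all $i<j<k<l$.

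Suppose the outcome is equality. After dropping the last two indices, $p(i,j)$ is a constant $p$. If $p=0$, take $\gamma=1$. Otherwise pass to a subfamily that has a pattern $\alpha$ on $(0,p-1]$, a pattern $\omega$ on $(p,L]$, and the same two letters at position $p$ for all indices. These letters give a constant $\lambda$. We have $\sigma=\alpha\lambda\omega$, $\alpha\lambda\,\mathcal R\,\sigma$ and $\sigma<_{\mathcal R}\alpha$. So $\gamma=\alpha\lambda$ satisfies (2).

Otherwise, flipping if necessary, $p(i,j)<p(k,l)$ for all $i<j<k<l$. Keep the odd indices, and attach to each such $k$ the cut $c_k=p(k,k+1)$. The cuts increase, and
$$p(i,j)<c_k\ \text{ if } i,j<k,\qquad p(i,j)>c_k\ \text{ if } i,j>k. \tag{3}$$
By Ramsey's theorem again, assume that the values of $(x_i,y_j)$ on $(0,c_k]$, $(c_k,c_l]$ and $(c_k,L]$ depend only on the order type of the indices involved. This defines five patterns.

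| Pattern | Segment | Indices |
|---|---|---|
| $\alpha$ | $(0,c_k]$ | greater than $k$ |
| $\beta$ | $(0,c_k]$ | less than $k$ |
| $\omega$ | $(c_k,L]$ | less than $k$ |
| $e$ | $(c_k,c_l]$ | greater than $l$ |
| $f$ | $(c_k,c_l]$ | less than $k$ |

Splitting segments at further cuts shows that $e$ and $f$ are idempotent and that $\alpha e=\alpha$, $f\omega=\omega$ and $\beta\omega=\sigma$. By (3), $\beta\,\mathcal R\,\sigma$ and $\sigma<_{\mathcal R}\alpha$. Hence $\alpha\in\mathcal G$.

Choose $i_+<k<i_0<l<i_-$, and let $(a_u,b_u)$ be the restriction of $(x_{i_u},y_{i_u})$ to $(c_k,c_l]$. In the resulting table, $m_{--}=e_=$ and $m_{++}=f_=$. Splitting shows that $m_{+-}$ and $m_{-+}$ are also idempotent, so the table defines a sweep $\zeta$. Splitting further gives
$$m_{0-}=e_<m_{0-}=m_{0-}m_{+-},\qquad m_{+0}=m_{+-}m_{+0}=m_{+0}f_<,$$
the transposes of these identities, and
$$\beta=(\alpha_<m_{0-}m_{+0},\ \alpha_=m_{00},\ \alpha_>m_{-0}m_{0+}).$$
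We claim that
$$e_<\,e_=\,m_{0-}=m_{0-},\qquad m_{+0}\,f_=\,f_<=m_{+0}. \tag{4}$$

For the first identity, choose $i<k<l<j<l'<r<r'<r''$ and work on $(c_k,c_{l'}]$. Consider the two columns $y_{r'}$ and $y_{r''}$. The row $x_r$ has value $e_<$ with both, and $x_i$ has value $m_{+-}$ with both. Form a third row that follows $x_{r'}$ up to $c_l$ and $x_j$ afterwards. Its two values are $e_=m_{0-}$ and $e_<m_{0-}$. Since this configuration is not a switch,
$$e_<\,e_=m_{0-}\,m_{+-}=e_<\,e_<m_{0-}\,m_{+-},$$
which is the first identity.

For the second, choose $i<i'<i''<k<j<l<l'<r$ and consider the rows $x_i$ and $x_{i'}$ on $(c_k,c_{l'}]$. The column $y_r$ has value $m_{+-}$ with both, and $y_{i''}$ has value $f_<$ with both. The column that follows $y_j$ up to $c_l$ and $y_{i'}$ afterwards has values $m_{+0}f_<$ and $m_{+0}f_=$. The absence of a transposed switch gives the second identity.

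Exchanging rows and columns in (4) gives $e_>e_=m_{-0}=m_{-0}$ and $m_{0+}f_=f_>=m_{0+}$. Substituting all four identities in Definition 9, we obtain
$$\alpha\zeta=\beta\cdot(f_=,f_=,f_=),\qquad \alpha\zeta\omega=\beta\omega=\sigma .$$
Thus $\sigma\le_{\mathcal R}\alpha\zeta\le_{\mathcal R}\beta$, and $\gamma=\alpha\zeta$ satisfies (2).

**Stage 2: proof of (2) for pairs.** Realize a large matrix with values $\sigma_0,\sigma_1$ by words of length $L$. A *probe* $\pi$ is a submatrix $(0\ 1)$. Let $p(\pi)$ be the least $p$ for which its pair of values on $(0,p]$ is $\mathcal R$-equivalent to $\sigma$.

Colour each submatrix with at most five rows and five columns by the relative order of the numbers $p(\pi)$ of its probes, together with its values on all segments with ends among these numbers, $0$ and $L$. By Theorem 10, assume that colours depend only on entries and that the matrix contains all matrices up to any prescribed size.

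Call two probes *apart* if their rows differ, both columns of one precede both columns of the other, and the row of each has zeros in the columns of the other. For such probes, the comparison of $p$ on the upper one with $p$ on the lower one depends only on which lies to the left.

Suppose one of these two comparisons is equality. Placing a probe in the appropriate corner, we find a copy of any prescribed matrix on whose probes $p$ is constant. If $p=0$, take $\gamma=1$. Otherwise apply Theorem 10 once more, so that the value before $p$, the two letters at $p$ and the value after $p$ depend only on the entry. Some row and some column contain both entries, so the letters are constant. Now (2) follows as in Stage 1.

Otherwise, on probes that are apart, $p$ is strictly monotone either in the position of the row or in the position of the columns. We treat the first case. The second is the same, with test columns placed in the gaps and transposed switches.

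Take pairwise apart probes $\pi_1,\pi_2,\pi_3$ along a diagonal, with $c_k=p(\pi_k)$ increasing. Read "before" and "after" in this direction. A *test row* has zeros in the columns of these probes. A *test column* has zeros in their rows and lies to the right of them all. We can place test rows in any gap between the probes, and prescribe their entries in test columns freely.

For a test row and a test column with entry $i$, and for $k<l$, the following values depend only on $i$:

- $\alpha_i$ on $(0,c_k]$, when the row is after $\pi_k$;
- $\beta_i$ on $(0,c_k]$ and $\omega_i$ on $(c_k,L]$, when it is before $\pi_k$;
- $e_i$, $m_i$ or $f_i$ on $(c_k,c_l]$, when it is after, between or before $\pi_k,\pi_l$ respectively.

As before, $e_i$ and $f_i$ are idempotent, and $\alpha e=\alpha$, $\alpha m=\beta=\beta f$, $f\omega=\omega$ and $\beta\omega=\sigma$. Monotonicity gives $\beta\,\mathcal R\,\sigma$ and $\sigma<_{\mathcal R}\alpha$. Hence $\alpha_0=\alpha_1$.

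Take two test columns and three test rows. The rows lie after, between and before $\pi_1,\pi_2$, with entries $(0\ 0)$, $(0\ 1)$ and $(i\ i)$ respectively. These words do not form a switch on $(c_1,c_2]$, so $e_0m_0f_i=e_0m_1f_i$. Multiplying by $\alpha_0$ gives $\beta_0f_i=\beta_1f_i$ for $i=0,1$.

Thus $\beta_0=\beta_1f_0$ and $\beta_1=\beta_0f_1$. It follows that $(\beta_0,\beta_0)\,\mathcal R\,\sigma$ and $\sigma=(\beta_0,\beta_0)\,\omega$, which is (2).

**Stage 3.** In (2), $\omega\notin\mathcal G$ and $\sigma\le_{\mathcal J}\omega$. So $\omega$ is also $\mathcal J$-maximal in $\mathcal D\setminus\mathcal G$. Reversing words takes switches to switches and sweeps to sweeps. The mirror image of (2) therefore gives $\omega=\mu\gamma'$ with $\mu\in\mathcal D$, $\gamma'\in\mathcal G$ and $\gamma'\,\mathcal L\,\omega$. Again $\mu\notin\mathcal G$. Hence $\gamma,\mu,\gamma'$ and $\sigma=\gamma\mu\gamma'$ are all $\mathcal J$-equivalent.

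In case (a), take a family of size three with pattern $\mu$. Its rows $x_1,x_2$ and columns $y_2,y_3$ give three values $\mu_<$ and one value $\mu_=$. By Lemma 11, $\sigma_<=\gamma_<\mu_=\gamma'_<$. Symmetrically, $\sigma_>=\gamma_>\mu_=\gamma'_>$. So $\sigma=\gamma\,(\mu_=,\mu_=,\mu_=)\,\gamma'\in\mathcal G$.

In case (b), realize a $2\times2$ matrix with a single $1$ using $\mu$. Since $\gamma$ and $\gamma'$ are constant, Lemma 11 gives $\sigma_0=\sigma_1$.

Both conclusions contradict the choice of $\sigma$. □

### 3.3 The Decision Procedure

Consider classes $F_w=\{f_{w,y}:y\in Y_w\}$ on domains $X_w$, indexed by words $w$. Call the family *uniformly automatic* if the relations $x\in X_w$, $y\in Y_w$ and $f_{w,y}(x)=1$ are automatic.

**Theorem 13.** *Given $m\ge1$ and a uniformly automatic family, one can decide whether $\sup_w dis_m(F_w)$ is finite and whether $\sup_w VCD(F_w)$ is finite.*

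*Proof.* Let rows code tuples $(w,x_1,\dots,x_m)$ and columns code pairs $(w',y)$, with any amount of padding. Suppose both codes are well formed, $w=w'$, $y\in Y_w$, and the $x_i$ are distinct members of $X_w$. Then give the pair the colour $(f_{w,y}(x_i))_{i\le m}$. Otherwise give it the colour $\bot$.

The colour classes are regular. Let $h$ be their syntactic morphism. The value of a pair then determines its colour, and any two distinct values receive different colours in some context.

Suppose $h$ has a switch. Putting the resulting pair of $\mathcal U$ in a suitable context, we can realize every matrix with two fixed distinct colours. No $2\times2$ array contains exactly one $\bot$, so neither colour is $\bot$. All words in a realization therefore share one $w$, and the two colours differ in some coordinate. Thus $\sup_w VCD(F_w)=\infty$. A class that shatters $mn$ points has $dis_m\ge n$, so the other supremum is infinite too.

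Suppose $h$ has no switch. If the VC dimensions were unbounded, Theorem 10 would give a nonconstant pair in $\mathcal U$, contrary to Theorem 12(b). By Ramsey's theorem, $\sup_w dis_m(F_w)=\infty$ exactly when $\mathcal C$ contains a triple with colours $(0^m,1^m,0^m)$. By Theorem 12(a), we can compute $\mathcal C$ and check this. □

## 4 Calculating VC Dimensions

### 4.1 Bounded Systems

**Theorem 14.** *There is an algorithm that computes the VC dimension, finite or infinite, of any automatic counting class on finite sets or finite multisets. In particular, $VCD(S_\rightarrowtail)$ is computable from $k$ and a $k$-bounded system.*

*Proof.* Proposition 6 lets us search for a finite value. It remains to give a procedure, run in parallel, that halts exactly when the dimension is infinite. A finite union of classes of finite dimension has finite dimension, so we consider one product class (1).

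We show that its dimension is infinite if and only if one of two conditions holds. The first is this.

**(I)** For some $K$, the class has infinite dimension on bags of size at most $K$.

For the second, choose an index $l$ and bits $b_j$, for $j\ne l$, at which $B$ depends on its $l$-th argument. Choose also $m_0\ge0$ and $m\ge1$ with
$$\theta_l(m_0+m)\ne\theta_l(m_0+m-1).$$
There are finitely many such choices, since $m_0+m\le\kappa$. Let $w$ code predicates $f_j\in F_j$, for $j\ne l$, and a bag $t_0$ of size at most $\kappa r$ with $\theta_j(\#_{t_0}f_j)=b_j$ for all $j\ne l$.

Let $X_w$ consist of the elements that falsify every $f_j$ with $\#_{t_0}f_j<\kappa$. For sets, also exclude the members of $t_0$. Let $G_w$ be the class $\{f\in F_l:\#_{t_0}f=m_0\}$ restricted to $X_w$. This family is uniformly automatic.

**(II)** For one of these choices, $\sup_w dis_m(G_w)=\infty$. For multisets, read $dis_1$ in place of $dis_m$.

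Theorem 13 decides (II). It also decides (I) for each $K$, because the class is automatic on bags coded as tuples of bounded length. So the claimed equivalence supplies the procedure.

*Sufficiency.* This is clear for (I). Under (II), take $g_1,\dots,g_n\in G_w$ and groups $P_1,\dots,P_n$ as in Definition 7. For multisets, let each $P_i$ consist of $m$ copies of one element.

Start from the union of $t_0$ and all the groups. For $J\subseteq\{1,\dots,n\}$, delete one occurrence from $P_i$ for each $i\in J$. On all these bags, the $j$-th argument of $B$ equals $b_j$ for $j\ne l$. The count of $g_i$ is $m_0+m-1$ if $i\in J$, and $m_0+m$ otherwise. So $n$ predicates of the class take all $2^n$ combinations of values. They therefore shatter $\lfloor\log_2 n\rfloor$ bags.

*Necessity.* If the dimension is infinite, every 0/1 matrix occurs with bags as rows and predicates as columns. Colour each entry by the vector of arguments of $B$. By Theorem 10, there are $u^0,u^1\in\{0,1\}^r$ with $B(u^0)\ne B(u^1)$ such that every matrix occurs with argument vector $u^i$ at each entry $i$.

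Change $u^0$ into $u^1$ one coordinate at a time. This gives an index $l$ with $u^0_l\ne u^1_l$ and bits $b_j\in\{u^0_j,u^1_j\}$ at which $B$ depends on its $l$-th argument. Include an all-zero and an all-one column in the matrix. These provide predicates $f_j$, for $j\ne l$, that give the argument $b_j$ on every row. With these fixed, varying $f_l$ shatters as many bags as we wish.

Replace each of these bags by a minimal sub-bag that has the same arguments $b_j$ and the same value of $\theta_l(\#f)$ for every $f\in F_l$. If the sizes of the minimal bags stay bounded, (I) holds. Otherwise take a very large minimal bag $t$.

Choose $t_1\subseteq t$ of size at most $\kappa(r-1)$ that contains at least $\min(\kappa,\#_tf_j)$ occurrences satisfying $f_j$, for each $j\ne l$. Deleting an occurrence outside $t_1$ preserves all the $b_j$. By minimality, it must change $\theta_l(\#_tg)$ for some $g\in F_l$. The set $W_g$ of occurrences in $t$ that satisfy $g$ contains the deleted one, and
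$$\theta_l(|W_g|)\ne\theta_l(|W_g|-1).$$
In particular $|W_g|\le\kappa$, so there are arbitrarily many distinct sets $W_g$.

By the sunflower lemma [6], arbitrarily many of them have a common core $C$ and disjoint nonempty petals of one size $m$. Discard the boundedly many whose petals meet $t_1$. Put $t_0=t_1\cup C$ and $m_0=|C|$. The remaining petals lie in $X_w$, and their predicates lie in $G_w$. Each of these predicates is $1$ on its own petal and $0$ on the others. Some pair $(m_0,m)$ recurs for arbitrarily large $t$, which proves (II). □

### 4.2 Arbitrary Systems

**Theorem 15.** *It is undecidable whether $VCD(S_\rightarrowtail)$ is finite, given a finite alphabet and a predicate rewrite system on finite sets of lists over it. The same holds for finite multisets.*

We use Hooper's theorem [9]: it is undecidable whether a Turing machine has a configuration, with arbitrary infinite tape contents, from which it runs forever.

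Write configurations in a finite tape window as words, and let $\gamma\vdash\gamma'$ denote one step within the window. This is an automatic relation on words of equal length. Let $\ell$ be the supremum of the lengths $n$ of runs $\gamma_0\vdash\cdots\vdash\gamma_n$. By compactness, $\ell=\infty$ exactly when the machine can run forever. We may assume $\ell\ge1$. We shall construct a system with $\ell\le VCD(S_\rightarrowtail)\le\ell+1$.

The natural plan is to let each individual carry one step of a run. The obstacle is that a predicate can constrain the individuals it accepts, but cannot insist that a particular one be present. A large accepted set might then consist of unrelated steps. To prevent this, we make the individuals record a backtracking search through all subsets of themselves.

A *history* is a word divided into blocks. Each letter has four fields.

- The *control* field marks the first letter of each block and the last letter of the word. It also says whether the block is a *fork*.
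- The *status* field is constant on each block. Its values are free, chosen, upper, lower and out. We call chosen, upper and lower the *stacked* statuses.
- The *input* and *output* fields each hold one symbol of a configuration.

We require the following.

- **(Z1)** The first block has status free or chosen. These two statuses occur only in forks. The last block is not a fork.
- **(Z2)** From a fork to the next block, free becomes free or chosen, chosen becomes upper, and upper and lower become lower.
- **(Z3)** In a block with a stacked status, the input word $\gamma$ and the output word $\gamma'$ satisfy $\gamma\vdash\gamma'$.

The set $Z$ of histories is regular, and no history is a proper prefix of another.

**Definition 16.** A finite set $H\subseteq Z$ is *coherent* if it is empty or satisfies the following.

- **(H1)** Its members have the same control word.
- **(H2)** Each fork $b$ has a later block $b'$ with two properties. Members that are free in $b$ are free or chosen in $b'$. Members that are upper or lower in $b$ have the same status in $b'$ and are stacked in between.
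- **(H3)** For each fork $b$, starting at position $s$, there are a position $s'>s$ and a word $v$ with two properties. Members that are upper in $b$ have output $v$ on $[s,s')$. Members that are chosen in $b$ have input $v$ on $[s,s')$ and are not stacked at $s'$.
- **(H4)** No two members are chosen in the same block.

**Lemma 17.** *For $n\ge1$, there is a coherent set of size $n$ if and only if there is a run of length $n$.*

*Proof.* Let $H$ be coherent of size $n$. We move a current block $b$ to the right, maintaining members $z_1,\dots,z_r$ and forks $b_1<\dots<b_r<b$ such that:

- $z_i$ is chosen in $b_i$ and stacked from $b_i$ through $b$;
- $z_{i-1}$ is upper in $b_i$, for $i\ge2$;
- in $b$, the member $z_r$ is upper, the earlier $z_i$ are lower, and all other members are free or chosen.

Start at the first block with $r=0$. While $r<n$, the block $b$ is a fork by (Z1). If no member is chosen in it, move to the block $b'$ of (H2). Otherwise exactly one member is chosen, by (H4). Call it $z_{r+1}$, put $b_{r+1}=b$, and move to the next block, using (Z2). Both moves preserve the invariant. The words are finite, so we reach $r=n$.

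Now apply (H3) to $b_i$. Since $z_i$ is stacked from $b_i$ through $b$, the position $s'$ lies beyond $b$. Hence, in block $b$, the output of $z_{i-1}$ equals the input of $z_i$. By (Z3), these words form a run of length $n$.

Conversely, take a run $\gamma_0\vdash\cdots\vdash\gamma_n$. Use one block for each binary string $u$ with $|u|\le n$, listed in preorder with $u1$ visited before $u0$. The forks are the blocks with $|u|<n$. In block $u$, the history $z_i$ is

- free if $i>|u|+1$, and chosen if $i=|u|+1$;
- out if $i\le|u|$ and $u_i=0$;
- upper if $u_i$ is the last $1$ of $u$, and lower if it is an earlier $1$.

Its input and output are $\gamma_q$ and $\gamma_{q+1}$, where $q$ is the number of ones of $u$ at positions less than $i$.

These $n$ words are distinct and satisfy (Z1)–(Z3), (H1) and (H4). For a fork $u$, take $b'=u0$ in (H2), and let $s'$ in (H3) be the first position of $u0$. The blocks in between are those extending $u1$. In all of them, the members stacked in $u$ remain stacked with unchanged input and output. The chosen member's input equals the upper member's output, and the chosen member is out in $u0$. This gives (H2) and (H3). □

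*Proof of Theorem 15.* A letter of $\Sigma$ is a history letter with an extra field, the *tag*, which ranges over the five statuses. Let $z^\tau$ be the history $z$ with tag $\tau$ on every letter. Let $\hat z$ be the bag of the five lists $z^\tau$.

Write $\mathsf Xp$ for $tail\circ p$, and $\Box p$ for $(domCard\ \neg p)\circ(=0)$. A condition on the current letter is expressed as a disjunction of tests, so it is false on the empty list. We construct three kinds of predicate.

*Selecting individuals.* For $z\in Z$, let $W_z$ check letter by letter that a list spells $z$, that consecutive tags agree, and that the list then ends. The predicate
$$\Box W_z\ \wedge\ \bigwedge_\tau\,(domCard\ (\text{tag}=\tau))\circ(=1)$$
accepts only $\hat z$. For finite $H'\subseteq Z$, let $I_{H'}$ be the disjunction of these predicates over $z\in H'$. The empty disjunction is *bottom*.

*Enforcing (H1)–(H3).* An element predicate $\Phi$ checks one control word letter by letter. At the first position of each fork it also conjoins two predicates
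$$(\text{status}=\text{tag})\to \mathsf X(D\wedge\mathsf X(D\wedge\cdots\mathsf XD')),$$
$$(\text{status}=\text{tag})\to \big(C_{v_1}\wedge\mathsf X(C_{v_2}\wedge\cdots\mathsf XC')\big).$$
Their lengths and the word $v$ are chosen freely at each fork. The conditions on letters are these.

- $D$: if the tag is upper or lower, the status is stacked.
- $D'$: a block starts here. If the tag is free, the status is free or chosen. If the tag is upper or lower, the status equals the tag.
- $C_a$: if the tag is upper, the output is $a$. If the tag is chosen, the input is $a$.
- $C'$: if the tag is chosen, the status is not stacked.

Exactly one list of $\hat z$ meets the premise at a given fork. Its tag carries the status of $z$ at that fork to all later positions. So a nonempty finite $H\subseteq Z$ satisfies (H1)–(H3) exactly when some $\Box\Phi$ accepts every $\hat z$ with $z\in H$.

*Enforcing (H4).* For $y=y_1\cdots y_q\in Z$ and a relation $\sim$ on history letters, let
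$$K_y^\sim=P_1\vee\big(Q_1\wedge\mathsf X(P_2\vee(Q_2\wedge\cdots\mathsf X(P_q\vee Q_q)))\big).$$
Here, writing $a$ for the current letter without its tag:

- $P_s$ says that the tag is out and $a\ne y_s$;
- $Q_s$, for $s<q$, says that the tag is out or $a\sim y_s$;
- $Q_q$ says that the tag is not out and $a\sim y_q$.

On $z^{\rm out}$, this predicate says $z\ne y$. On the other four lists of $\hat z$, it says that $|z|\ge q$ and $z_s\sim y_s$ for all $s\le q$.

Let $\approx$ mean "not both chosen", and let $\Psi$ be any nonempty finite conjunction
$$\Psi=\bigwedge_j\big(K^{=}_{y^j}\vee K^{\approx}_{\bar y^j}\big),\qquad y^j,\bar y^j\in Z.$$
The four lists with tag other than out give $\Psi$ the same value. Hence $\#_{\hat z}\Psi=4$ exactly when $\Psi$ is true on these four and false on $z^{\rm out}$. Falsity on $z^{\rm out}$ means that $z=y^j=\bar y^j$ for some $j$.

Suppose $z'\ne z$ also has count four. Its four lists falsify $K_z^=$, so they must satisfy $K_z^\approx$. Thus $z$ and $z'$ are never chosen at the same position. Conversely, if $H$ is coherent and $y^j=\bar y^j$ ranges over $H$, then every member of $H$ has count four.

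*The class.* Let $\mathcal P$ consist of all predicates
$$I_{H'}\ \wedge\ \Box\Phi\ \wedge\ (domCard\ \Psi)\circ(=4).$$
Each accepts exactly $\{\hat z:z\in H\}$ for some coherent $H$. Conversely, given a nonempty coherent $H$, fix $\Phi$ and $\Psi$ as above and vary $H'\subseteq H$. This shatters $\{\hat z:z\in H\}$. By Lemma 17, $VCD(\mathcal P)=\ell$.

*The rewrite system.* The class $\mathcal P$ is effectively generated by a regular tree grammar. The chains $W_z$ and $K_y^\sim$ and the main chain of $\Phi$ follow finite automata. All side predicates, disjuncts and conjuncts are generated independently of one another. We may assume that the grammar uses $\wedge_2$ as its only conjunction, does not use *top*, and derives a terminal predicate $p_i$ from its $i$-th nonterminal for every $i\ge1$.

Represent the $i$-th nonterminal by the predicate $\wedge_{i+2}\,p_i\cdots p_i$. Turn each production into a rewrite, and add a rewrite from *top* to the start symbol. After the first step, the only redexes are the representatives of nonterminals. Each representative is equivalent to one of its completions. So, as a class of functions, $S_\rightarrowtail=\mathcal P\cup\{top\}$, and $\ell\le VCD(S_\rightarrowtail)\le\ell+1$. □

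## 5 Some Illustrations

### 5.1 Musk with Unbounded Attributes

Let $\exists F$ denote $\{setExists_1\,f:f\in F\}$. Ng [15, Lemma 16] shows that a disintegrated set of size $n\ge2$ gives $VCD(\exists F)\ge\lfloor\log_2n\rfloor$. In the other direction, $VCD(\exists F)\le dis_1(F)$. Indeed, for each bag of a shattered collection, take a predicate that accepts only that bag and a member that witnesses it. These witnesses are disintegrated.

Now let conformations be pairs of natural numbers written in binary. The automatic classes $\{x_1\ge a\}$ and $\{x_1\ge a\wedge x_2\ge b\}$ have VC dimensions $1$ and $2$. The first has $dis_1=1$. The second disintegrates $\{(i,n-i):0\le i\le n\}$ for every $n$, so its dimension on bags is infinite. It disintegrates no infinite set, because $\mathbb N^2$ has no infinite antichain. Thus neither finiteness of the VC dimension on elements nor the absence of an infinite disintegrated set ensures learnability on bags.

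### 5.2 The Star Number

The *star number* of $F$ is the supremum of the numbers $n$ for which there are points $x_1,\dots,x_n$ and predicates $f_0,\dots,f_n\in F$ such that, on these points, $f_i$ differs from $f_0$ exactly at $x_i$. It is finite exactly when distribution-free realizable active learning needs only $O(\log(1/\varepsilon))$ labels to reach error $\varepsilon$ [8].

**Corollary 18.** *For an automatic class $F$, both $dis_1(F)$ and the star number are computable, finite or not.*

*Proof.* For either quantity, "at least $n$" is a first-order sentence. Theorem 13 decides whether $dis_1(F)$ is finite.

Let $\neg F$ be the class of negations. A set of size $n+1$ disintegrated by $F$ or by $\neg F$ gives a star of size $n$. Conversely, in a star of size $2n$, the predicate $f_0$ is constant on some $n$ points, and these are disintegrated by $F$ or by $\neg F$. So the star number is finite exactly when $dis_1(F)$ and $dis_1(\neg F)$ both are. □

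## 6 Discussion

Proposition 6 and Theorem 15 together imply that no computable function of a rewrite system bounds its VC dimension whenever that dimension is finite. A short system can therefore define a learnable class with an enormous sample complexity. This already happens when every predicate other than *top* accepts only sets of five lists.

For bounded systems, the proof of Theorem 14 identifies all the causes of infinite dimension. Either it is already infinite on bags of some fixed size, or one counting predicate disintegrates arbitrarily many groups of elements while the others are held fixed. In this sense, a form of Ng's construction accounts for every failure of learnability that is due to large bags.

## 7 Conclusion

No general method calculates the VC dimension of a predicate rewrite system, even on sets of lists. An exact method does exist for bounded systems, and for automatic counting classes generally.

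**Future Work.** We have not tried to make the algorithm efficient. Our structure theorem concerns words, and we do not know whether Theorem 14 extends to bags of trees. The reduction uses unbounded Boolean recursion and the non-monotone comparison $(=4)$. It leaves open the case of unbounded systems whose only counting transformation is $setExists_1$.

**Related Work.** Sabato and Tishby [17] bound the VC dimension on bags of size $r$ by $O(d\log r)$, where $d$ is the dimension on elements. This does not settle the case of unbounded bags. Up to an additive one, $dis_1$ is a centred star number. Hanneke [7] relates centred star numbers to the VC dimension of intersection closures.

Undecidability of finite VC dimension is known for classes specified by arbitrary programs [4, 5]. Theorem 15 obtains it in a fixed grammar formalism in which every finite lower bound is decidable. Computing truth vectors over a grammar, as in Proposition 6, is related to the use of tree automata for fitting examples in [12].

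Automatic classes were studied for learning in the limit in [10]. Infinite cliques in automatic graphs can be detected by Ramsey arguments; see [2] and the references there. Bergsträßer and Ganardi [1] use word families shaped like our sweeps to detect unbounded cliques in complements of equivalence relations, where unbounded and infinite cliques coincide. Section 5.1 shows that the analogous notions differ for disintegration. A neighbouring boundedness problem, finite colourability of automatic graphs, has recently been shown undecidable [19]. The induction on $\mathcal J$-classes in Theorem 12 follows a method familiar from the theory of factorization forests [18].
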